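# Sharper Spectral Bounds on the Dimension of Linear Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $m\times n$ matrix with entries of absolute value at least 1 has the sign pattern of an arrangement of points and half spaces in $\mathbb R^d$. Forster and Simon proved that its singular values satisfy $d(\sigma_1^2+\dots+\sigma_d^2)\ge mn$. We prove an inequality that strengthens this in two ways. First, $\sigma_1+\dots+\sigma_d\ge\sqrt{mn}$. This determines the dimension up to a constant factor for matrices on which the earlier bound stays constant. Second, $d(\sigma_1^2+\dots+\sigma_r^2)=\Omega(mn\min\{d,\log(r/d)\})$ for all $r\ge d$. Consequently, for $\log N\le d\le\sqrt N/2$, one must change $\Omega\big(\frac{N^2}{d}\log\frac{N}{d^2}\big)$ signs of any Hadamard matrix of order $N$ to bring its dimension down to $d$. The previous bound was $\Omega(N^2/d)$.

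## 1 Introduction

A classifier that maps its instances into a feature space and then separates them linearly needs enough features to express every target concept. The question of how many are needed can be put in terms of matrices, with a row for each instance and a column for each concept.

**Definition 1.** Let $M\in\mathbb R^{m\times n}$ have no zero entries. A *$d$-dimensional linear arrangement* representing $M$ consists of unit vectors $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb R^d$ with $M_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$. The least such $d$ is the *dimension*, or *sign-rank*, of $M$.

Forster [7] proved that $d\ge\sqrt{mn}/\sigma_1(M)$ for sign matrices, that is, for matrices with entries $\pm1$. Forster and Simon [9] brought in the other singular values. They showed that

$$d\sum_{k=1}^d\sigma_k^2(M)\ge mn \tag{1}$$

whenever all $|M_{ij}|\ge1$. Other extensions of Forster's argument change the magnitudes of the entries [2, 8, 14], tolerate a few exceptional entries [15], or optimize over weights [11]. There are also topological lower bounds [10]. See [4] for a recent account. To our knowledge, (1) has remained the strongest general inequality between the dimension and the first $d$ singular values of the given matrix.

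Inequality (1) has two weaknesses.

- One large singular value makes it useless. If $\sigma_1=\sqrt{mn}/2$, then (1) holds for $d=4$, whatever the rest of the spectrum is.
- It locates only a $1/d$ fraction of the total $\sum_k\sigma_k^2=mn$ of a sign matrix. Haussler's packing theorem [12] locates most of this total, but only among exponentially many singular values.

Our main theorem addresses both. It contains (1) as a special case, together with

$$\sum_{k=1}^d\sigma_k(M)\ge\sqrt{mn} \tag{2}$$

and

$$d\sum_{k=1}^r\sigma_k^2(M)\ge\frac{mn}{400}\min\Big\{d,\ \ln\frac rd\Big\}\qquad(r\ge d). \tag{3}$$

Section 2 collects the tools, and Section 3 proves the main theorem. Section 4 applies (2) to regular concept classes and constructs matrices for which (2) is tight up to a constant factor while (1) is off by an arbitrarily large factor. Section 5 uses (3) to gain a logarithmic factor over the sign-rigidity bound of Razborov and Sherstov [15]. Section 6 shows that this logarithm is the most our method can give. Section 7 lists open problems.

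## 2 Preliminaries

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. We write $\|X\|$, $\|X\|_{\rm F}$ and $\|X\|_{\rm tr}=\sum_k\sigma_k(X)$ for the spectral, Frobenius and trace norms. We put $\langle X,W\rangle=\sum_{i,j}X_{ij}W_{ij}$ and $z_+=\max\{z,0\}$. The entrywise product is $X\circ Y$. *Powers and other functions of a matrix, and inequalities between matrices, are always meant entrywise.*

Let $\|X\|_{(r)}=(\sum_{k\le r}\sigma_k^2(X))^{1/2}$. This is the maximum of $\|\Pi X\|_{\rm F}$ over orthogonal projections $\Pi$ of rank at most $r$, so it is a norm (see [3]).

**Fact 1.** For all $X$ and $W$,
$$\langle X,W\rangle\le\|X\|_{(r)}\big(\|W\|_{\rm F}+\|W\|_{\rm tr}/\sqrt r\big).$$
If $W$ has rank at most $r$, the trace norm term can be omitted.

For the first claim, split the singular value decomposition of $X$ after $r$ terms. The remainder has spectral norm at most $\|X\|_{(r)}/\sqrt r$. For the second, project $X$ onto the column space of $W$.

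The factorization norm $\gamma_2(F)$ is the least $\Gamma$ such that $F_{ij}=\langle x_i,y_j\rangle$ for some vectors of squared length at most $\Gamma$ (see [14]). Tensor products of the vectors show that $\gamma_2(F\circ G)\le\gamma_2(F)\gamma_2(G)$. For a power series $g(z)=\sum_kc_kz^k$, put $\|g\|_A=\sum_k|c_k|$. It follows that

$$\gamma_2(B)\le1\quad\Longrightarrow\quad\gamma_2(g(B))\le\|g\|_A. \tag{4}$$

If $\gamma_2(B)\le1$, then $|B|\le1$, and two extra coordinates let us write $B_{ij}$ as an inner product of unit vectors.

Given probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, let $\operatorname{av}_{p,q}(F)=\sum_{i,j}p_iq_jF_{ij}$.

**Fact 2.** The matrix $W_{ij}=\sqrt{p_iq_j}\,F_{ij}$ satisfies $\|W\|_{\rm F}^2=\operatorname{av}_{p,q}(F^2)$ and $\|W\|_{\rm tr}\le\gamma_2(F)$.

The second claim follows from $\|UV^\top\|_{\rm tr}\le\|U\|_{\rm F}\|V\|_{\rm F}$.

We quote two theorems. The second is needed only for Corollary 2.

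**Theorem 1 (Forster [7]).** *If an $m\times n$ sign matrix with $m\ge d$ is represented by a $d$-dimensional arrangement, then it is represented by one with $\sum_iu_iu_i^\top=\frac mdI_d$. For this arrangement, $\frac1{mn}\sum_{i,j}\langle u_i,v_j\rangle^2=\frac1d$.*

**Theorem 2 (Haussler [12]).** *Suppose that the columns of an $m\times n$ sign matrix form a class of VC-dimension at most $d$, and let $0<\varepsilon\le1$. Then there is a set of at most $e(d+1)(2e/\varepsilon)^d$ columns such that every column differs from one of them in at most $\varepsilon m$ places.*

Weighted forms of Theorem 1 are known (compare [11]). We derive the one we need.

**Lemma 1.** *Let the sign matrix $S$ have dimension at most $d$. For all probability vectors $p,q$ there is a matrix $B$ of rank at most $d$ with*

$$S\circ B\ge0,\qquad\gamma_2(B)\le1,\qquad\operatorname{av}_{p,q}(B^2)=1/d. \tag{5}$$

*Proof.* First let $p,q$ be positive and rational, with a common denominator $K\ge d$. Repeat row $i$ exactly $Kp_i$ times and column $j$ exactly $Kq_j$ times, and apply Theorem 1. Keep one copy of each row and of each column, chosen uniformly and independently. The matrix $B_{ij}=\langle u_i,v_j\rangle$ of the retained vectors has expected $\operatorname{av}_{p,q}(B^2)$ equal to $1/d$, so some choice gives at least $1/d$.

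For arbitrary $p,q$, compactness of the sphere now gives unit vectors in $\mathbb R^d$ with $S\circ B\ge0$ and $\operatorname{av}_{p,q}(B^2)\ge1/d$. Multiply $B$ by a number in $(0,1]$ to obtain equality. □

## 3 A Stronger Lower Bound on the Dimension

The result to be improved is the following.

**Theorem 3 (Forster and Simon [9]).** *Let $M\in\mathbb R^{m\times n}$ satisfy $|M_{ij}|\ge1$ for all $i,j$. If $M$ is represented by an arrangement of dimension $d\le\operatorname{rank}M$, then (1) holds.*

For integers $r\ge d\ge1$, define

$$L(r,d)=\max\Big\{1,\ \frac1{400}\min\Big\{d,\ \ln\frac rd\Big\}\Big\}.$$

**Theorem 4 (Main theorem).** *Let $M\in\mathbb R^{m\times n}$ satisfy $|M_{ij}|\ge1$ for all $i,j$, and let $M$ be represented by a $d$-dimensional arrangement. Then, for every integer $r\ge d$ and every $\tau\ge0$,*

$$\sum_k\big(\sigma_k(M)-\tau\big)_++\Bigg(\frac d{L(r,d)}\sum_{k=1}^r\min\{\sigma_k(M),\tau\}^2\Bigg)^{1/2}\ \ge\ \sqrt{mn}. \tag{6}$$

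The proof has two parts, and the first produces the factor $L$. A matrix $B$ as in (5) may be supported on only a $1/d$ fraction of the entries. To reach other entries, we damp those already covered by the factor $e^{-B_{ij}^2}$ and try again. Lemma 1 requires product weights, so we write the damping factor as a mixture of products. After $t$ rounds we have covered about $t$ times as much, and $\gamma_2$ has grown by a factor $e^{O(t)}$. The second part removes the portion of the spectrum above $\tau$ and pays for it by reweighting the rows and columns.

Several ingredients have precedents. Forster's normalization is applied repeatedly in algorithms for point location and for learning with noise [6, 13]. The Gaussian identity in the next lemma also underlies positive random features [5]. Cutting the singular values at a threshold is the standard decomposition for Ky Fan norms [3].

**Lemma 2.** *If $\gamma_2(B)\le1$, there are positive random variables $\phi_1,\dots,\phi_m,\psi_1,\dots,\psi_n$ on a finite probability space such that, for all $i,j$,*
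$$\mathbf E[\phi_i\psi_j]=e^{-B_{ij}^2},\qquad\mathbf E[\phi_i^2]=\mathbf E[\psi_j^2]=e.$$

*Proof.* Write $B_{ij}=\langle u_i,v_j\rangle$ with unit vectors, and let $G$ be a square matrix of independent standard Gaussians. The variables $\xi_i=u_i^\top Gu_i$ and $\eta_j=v_j^\top Gv_j$ are jointly Gaussian with mean 0 and variance 1, and $\mathbf E[\xi_i\eta_j]=B_{ij}^2$. Hence $\phi_i=e^{\xi_i-1/2}$ and $\psi_j=e^{-\eta_j-1/2}$ have the required moments.

The mean of an integrable random vector in a finite-dimensional space is a convex combination of finitely many of its values. Applying this to the vector of all $\phi_i\psi_j$, $\phi_i^2$ and $\psi_j^2$ makes the probability space finite. □

**Lemma 3.** *Let the sign matrix $S$ have dimension at most $d$, let $p,q$ be probability vectors, and let $t$ be an integer with $1\le t\le d$. There are a number $\Lambda\ge(t+1)/2$ and a matrix $F$ with $S\circ F\ge0$ and*
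$$\operatorname{av}_{p,q}(|F|)\ge\frac{\Lambda}{2d},\qquad\operatorname{av}_{p,q}(F^2)\le\frac{4\Lambda}{d},\qquad\gamma_2(F)\le e^{5t/2}.$$

*Proof.* Write $\operatorname{av}$ for $\operatorname{av}_{p,q}$. We define random positive vectors $a^{(s)}\in\mathbb R^m$, $b^{(s)}\in\mathbb R^n$ and random matrices $B^{(s)}$. Start with $a^{(0)}_i=b^{(0)}_j=1$. Given the history up to round $s$, let $B^{(s)}$ satisfy (5) for the probability vectors proportional to $(p_ia_i^{(s)})_i$ and $(q_jb_j^{(s)})_j$. Draw $\phi,\psi$ from Lemma 2 for $B^{(s)}$, and set
$$a_i^{(s+1)}=a_i^{(s)}\phi_i,\qquad b_j^{(s+1)}=b_j^{(s)}\psi_j.$$
The first $t$ rounds have finitely many outcomes. By induction, $\mathbf E[(a_i^{(s)})^2]=\mathbf E[(b_j^{(s)})^2]=e^s$.

For a function $g(z)$ on $[-1,1]$, define the deterministic matrix
$$K_s[g]_{ij}=\mathbf E\big[a_i^{(s)}b_j^{(s)}g(B_{ij}^{(s)})\big].$$
The map $g\mapsto K_s[g]$ is linear and order preserving. It has three further properties.

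**Property 1.** $K_{s+1}[1]=K_s[e^{-z^2}]$, by Lemma 2. Since $K_0[1]$ is the all-ones matrix, we get $K_s[1]\le1$. Telescoping gives
$$\sum_{s=0}^{t-1}K_s[1-e^{-z^2}]\le1.$$

**Property 2.** With $\mu_s=\operatorname{av}(K_s[1])$, we have $\operatorname{av}(K_s[z^2])=\mu_s/d$. Indeed, (5) gives the corresponding identity for every outcome.

**Property 3.** $\gamma_2(K_s[g])\le e^s\|g\|_A$. To see this, use (4) to write $g(B^{(s)}_{ij})=\langle x_i(\omega),y_j(\omega)\rangle$ for each outcome $\omega$, with squared lengths at most $\|g\|_A$. Concatenate the vectors $\sqrt{\Pr(\omega)}\,a_i^{(s)}(\omega)x_i(\omega)$ over all $\omega$, and do the same for the columns. The resulting vectors factor $K_s[g]$ and have squared lengths at most $e^s\|g\|_A$.

Put
$$Z=\sum_{s=0}^{t-1}K_s[z^2],\qquad\Lambda=\sum_{s=0}^{t-1}\mu_s.$$
Then $\operatorname{av}(Z)=\Lambda/d$. Since $e^{-z^2}\ge1-z^2$, Properties 1 and 2 give $\mu_{s+1}\ge(1-1/d)\mu_s$. Thus $\mu_s\ge1-s/d$, and
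$$\Lambda\ge t-\frac{t(t-1)}{2d}\ge\frac{t+1}2.$$

With $\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-y^2}dy$, define
$$g_1(z)=(1-e^{-z^2})\operatorname{erf}(\sqrt t\,z),\qquad g_2(z)=z/\sqrt t.$$
Let $F_\nu=\sum_{s=0}^{t-1}K_s[g_\nu]$ for $\nu=1,2$, and let $F=F_1+F_2$.

*Signs and first moment.* Both functions are odd, and both are nonnegative on $[0,1]$. For $0\le z\le t^{-1/2}$ we have $g_2(z)\ge z^2$. For $t^{-1/2}\le z\le1$ we have
$$g_1(z)\ge(1-1/e)\operatorname{erf}(1)\,z^2\ge z^2/2.$$
Since $S\circ B^{(s)}\ge0$ for every outcome, it follows that $S\circ F\ge Z/2\ge0$. In particular, $\operatorname{av}(|F|)\ge\Lambda/(2d)$.

*Second moment.* We have $|g_1(z)|\le1-e^{-z^2}\le z^2$. By Property 1, $|F_1|\le\min\{1,Z\}$, and so $F_1^2\le Z$. Two applications of the Cauchy–Schwarz inequality give
$$F_2^2\le\sum_{s=0}^{t-1}K_s[z]^2\le\sum_{s=0}^{t-1}K_s[1]\circ K_s[z^2]\le Z.$$
Hence $F^2\le4Z$ and $\operatorname{av}(F^2)\le4\Lambda/d$.

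*Factorization norm.* We have $\|1-e^{-z^2}\|_A=e-1$ and
$$\|\operatorname{erf}(\sqrt t\,z)\|_A=\frac2{\sqrt\pi}\int_0^{\sqrt t}e^{y^2}dy\le\frac2{\sqrt\pi}\int_0^{\sqrt t}e^{\sqrt t\,y}dy\le\frac2{\sqrt\pi}(e^t-1).$$
The norm $\|\cdot\|_A$ is submultiplicative and $\|g_2\|_A\le1$, so $\|g_1+g_2\|_A\le\frac2{\sqrt\pi}(e-1)e^t$. Property 3 and $\sum_{s<t}e^s\le e^t/(e-1)$ now give
$$\gamma_2(F)\le\frac2{\sqrt\pi}e^{2t}\le e^{5t/2}.\qquad\square$$

**Lemma 4.** *Let the sign matrix $S$ have dimension at most $d$. Let $p,q$ be nonnegative vectors with sums $P,Q>0$. Suppose that $S_{ij}X_{ij}\ge\sqrt{p_iq_j}$ whenever $p_iq_j>0$. Then, for all $r\ge d$,*
$$d\,\|X\|_{(r)}^2\ge L(r,d)\,PQ.$$

*Proof.* After dividing $p$, $q$ and $X$ by $P$, $Q$ and $\sqrt{PQ}$ respectively, we may assume that $P=Q=1$. If $S\circ F\ge0$ and $W_{ij}=\sqrt{p_iq_j}\,F_{ij}$, the hypothesis gives

$$\langle X,W\rangle\ge\operatorname{av}_{p,q}(|F|). \tag{7}$$

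First take $F=B$ from Lemma 1. Then $W$ has rank at most $d$, $\|W\|_{\rm F}=d^{-1/2}$, and the right side of (7) is at least $1/d$. Fact 1 gives $d\|X\|_{(r)}^2\ge1$. This settles the case $L(r,d)=1$.

In the remaining case, $\ell=\min\{d,\ln(r/d)\}$ exceeds 400. Put $t=\lfloor\ell/5\rfloor$, so that $1\le t\le d$ and $r\ge de^{5t}$. Take $F$ from Lemma 3. By (7), Facts 1 and 2, and $\Lambda\ge1$,
$$\frac\Lambda{2d}\le\|X\|_{(r)}\Big(2\sqrt{\Lambda/d}+\frac{e^{5t/2}}{\sqrt r}\Big)\le3\|X\|_{(r)}\sqrt{\Lambda/d}.$$
Therefore $d\|X\|_{(r)}^2\ge\Lambda/36\ge(t+1)/72\ge\ell/360\ge L(r,d)$. □

*Proof of Theorem 4.* Let $S$ be the sign pattern of $M$, and let $M=\sum_k\sigma_kx_ky_k^\top$ be a singular value decomposition. Put
$$\theta_k=(\sigma_k-\tau)_+,\qquad T=\sum_k\theta_k,\qquad A=\sum_k\theta_kx_ky_k^\top,\qquad X=M-A.$$
The singular values of $X$ are $\min\{\sigma_k,\tau\}$. We may assume that $T<\sqrt{mn}$, since otherwise (6) is immediate. Define
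$$\alpha_i=\sqrt{m/n}\sum_k\theta_kx_k(i)^2,\qquad\beta_j=\sqrt{n/m}\sum_k\theta_ky_k(j)^2.$$
Both sequences have arithmetic mean $T/\sqrt{mn}$, and the Cauchy–Schwarz inequality gives $|A_{ij}|\le\sqrt{\alpha_i\beta_j}$.

Choose the weights $p_i=(1-\alpha_i)_+$ and $q_j=(1-\beta_j)_+$. Their sums satisfy $P\ge m(1-T/\sqrt{mn})$ and $Q\ge n(1-T/\sqrt{mn})$. Hence
$$\sqrt{PQ}\ge\sqrt{mn}-T>0.$$
If $p_iq_j>0$, then $(\sqrt{\alpha_i},\sqrt{p_i})$ and $(\sqrt{\beta_j},\sqrt{q_j})$ are unit vectors. Their inner product is at most 1, so
$$S_{ij}X_{ij}\ge1-\sqrt{\alpha_i\beta_j}\ge\sqrt{p_iq_j}.$$
Lemma 4 now gives $\sqrt{d/L(r,d)}\,\|X\|_{(r)}\ge\sqrt{mn}-T$, which is (6). □

**Corollary 1.** *Under the assumptions of Theorem 4, for all $r\ge d$,*
$$\sum_{k=1}^d\sigma_k(M)\ge\sqrt{mn}\qquad\text{and}\qquad d\sum_{k=1}^r\sigma_k^2(M)\ge L(r,d)\,mn.$$

*Proof.* For the first inequality take $r=d$ and $\tau=\sigma_d(M)$ in (6). For the second take $\tau=\sigma_1(M)$. □

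This proves (2) and (3). Each inequality of Corollary 1 implies Theorem 3: the first by Cauchy–Schwarz, and the second by setting $r=d$.

For example, if $\sigma_1(M)\le(1-\varepsilon)\sqrt{mn}$ with $\varepsilon>0$, then (2) gives
$$d\ge1+\varepsilon\sqrt{mn}/\sigma_2(M).$$
For an $N\times N$ matrix with $\sigma_1=N/2$ and $\sigma_2=O(\sqrt N)$, the bound rises from at most 4 to $\Omega(\sqrt N)$.

Inequality (3) covers the range between $r=d$, where Theorem 3 applies, and $r=2^{\Theta(d)}$, where Theorem 2 becomes effective. Together they give a power law without a leading constant.

**Corollary 2.** *If the $m\times n$ sign matrix $S$ has dimension at most $d$, then for all $r\ge d$,*
$$\sum_{k>r}\sigma_k^2(S)\le mn\,(d/r)^{1/(4000d)}.$$

*Proof.* Let $\ell=\ln(r/d)$. If $\ell\le10d$, then $L(r,d)\ge\ell/4000$. By Corollary 1, the left side is at most $mn(1-\ell/(4000d))\le mn\,e^{-\ell/(4000d)}$.

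Now let $\ell>10d$. Homogeneous half spaces in $\mathbb R^d$ have VC-dimension $d$, so Theorem 2 applies with $\varepsilon=\frac14e^{-\ell/(2d)}$. It selects at most
$$e(d+1)(8e)^de^{\ell/2}\le d\,e^{5d+\ell/2}\le r$$
columns. Replace every column of $S$ by a nearest selected one. The result has rank at most $r$ and squared Frobenius distance at most $4\varepsilon mn=mn\,e^{-\ell/(2d)}$ from $S$. This distance bounds $\sum_{k>r}\sigma_k^2(S)$ from above. □

## 4 Regular Classes and Nearly Optimal Arrangements

Forster and Simon asked for natural concept classes on which the further singular values improve on the largest one. With (2), sparse regular classes are such examples.

**Corollary 3.** *Let $A\in\{0,1\}^{N\times N}$ have all row and column sums equal to $\Delta\ge1$, and assume that $\Delta+\sigma_2(A)\le N/2$. Let $J$ be the all-ones matrix. If $2A-J$ has dimension $d$, then*
$$\sigma_2(A)+\dots+\sigma_d(A)\ge\Delta.$$

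*Proof.* The singular values of $2A-J$, in decreasing order, are $N-2\Delta,\,2\sigma_2(A),\,2\sigma_3(A),\dots$. Apply (2). □

In this range the corollary sharpens the bound $d\ge\Delta/\sigma_2(A)$ of Alon, Moran and Yehudayoff [2]. For the lines of a projective plane of order $q\ge3$, it gives $d\ge1+(q+1)/\sqrt q$. For large $q$, the same sign matrix satisfies (1) already with $d=2$.

Next we show that (2) can be tight up to a constant factor in the presence of any number of large singular values. For a flat spectrum, tightness is known: as reported in [17, Section 7], Amano has given arrangements of dimension $O(\sqrt N)$ for the Walsh–Hadamard matrix. We use the following gluing device, for which we claim no priority.

**Lemma 5.** *Partition the rows and the columns of a sign matrix into $D$ classes each. If every block has dimension at most $d_0$, then the matrix has dimension at most $(2D-1)d_0$.*

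*Proof.* For a row $x$ of class $i$ and a column $y$ of class $j$, let $u_x^{(j)}$ and $v_y^{(i)}$ be their vectors in an arrangement for the block $(i,j)$. A superscript outside $\{1,\dots,D\}$ denotes the zero vector. Put
$$U_x=\big(\lambda^{2ki-k^2}u_x^{(k-i)}\big)_{k=2}^{2D},\qquad V_y=\big(\lambda^{2kj}v_y^{(k-j)}\big)_{k=2}^{2D}.$$
Then
$$\langle U_x,V_y\rangle=\lambda^{(i+j)^2}\sum_k\lambda^{-(k-i-j)^2}\big\langle u_x^{(k-i)},v_y^{(k-j)}\big\rangle.$$
For large $\lambda$, the term $k=i+j$ determines the sign. Normalize the vectors. □

**Theorem 5.** *For all integers $0\le h<q$ and $D\ge1$ there is a square sign matrix, of order $N$ say, whose nonzero singular values are $N/q$ with multiplicity $h$ and $N/(qD)$ with multiplicity $(q^2-h)D^2$. Its dimension $d$ satisfies*
$$h+(q-h)D\le d\le(2q-1)(2D-1).$$

*Proof.* Index the rows by tuples $(i,\xi,a,x)$ and the columns by tuples $(j,\eta,b,y)$, both ranging over
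$$\{1,\dots,D\}\times\mathbb Z_q^D\times\{\pm1\}^{\mathbb Z_q}\times\{\pm1\}^D.$$
Let $l\in\{0,\dots,q-1\}$ be the residue of $\xi_j+\eta_i$. The entry is $a_lb_l$ if $l<h$, and $a_lb_lx_jy_i$ otherwise.

Fixing $i$ and $j$, and then $\xi_j$ and $\eta_i$, leaves a block of rank one. Two applications of Lemma 5 give the upper bound.

To find the spectrum, let $\zeta=\exp(2\pi\sqrt{-1}/q)$. Put $\kappa_l=0$ for $l<h$ and $\kappa_l=1$ otherwise. Expanding the indicator of $\xi_j+\eta_i=l$ in characters writes the matrix as
$$\sum_{i_0,j_0=1}^D\ \sum_{l,c=0}^{q-1}\frac{\zeta^{-cl}}q\Big(\mathbf 1[i=i_0]\,a_l\,\zeta^{c\xi_{j_0}}x_{j_0}^{\kappa_l}\Big)\Big(\mathbf 1[j=j_0]\,b_l\,\zeta^{c\eta_{i_0}}y_{i_0}^{\kappa_l}\Big).$$
The terms with $l<h$ and $c=0$ add up to $\frac1q\sum_{l<h}a_lb_l$. The row factors of the other $(q^2-h)D^2$ terms have squared length $N/D$. They are orthogonal to one another and to the functions $a_l$ with $l<h$: different values of $i_0$ give disjoint supports, and for fixed $i_0$ all these functions are distinct characters of $(\xi,a,x)$. The same holds for the column factors. This gives the stated singular values.

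Since $h<q$, inequality (2) forces $d>h$ and $h/q+(d-h)/(qD)\ge1$. This is the lower bound. □

Take $q=2h$. The dimension then lies between $h(D+1)$ and $8hD$, so (2) is within a factor 8 of the truth. Inequality (1) is satisfied by $d=4h$, however large $D$ is.

## 5 Rigidity

For a sign matrix $H$, let $\widetilde{\mathcal R}_H(d)$ be the least number of signs that must be changed to obtain a matrix of dimension at most $d$. This notion is due to Forster and Simon [9, Section 5]. It is a lower bound on ordinary rigidity over the reals.

For Hadamard matrices of order $N$ and $d\le\sqrt N/2$, they obtained $\widetilde{\mathcal R}_H(d)=\Omega(N^2/d^2)$. The extension of Forster's bound by Razborov and Sherstov [15] gives $\Omega(N^2/d)$; see also [1].

For the Walsh–Hadamard matrix there are much stronger recent results on ordinary rigidity, which are surveyed in [17]. Wunderlich [17] extends them to the signs of integer matrices with bounded entries and leaves the case of unrestricted magnitudes open. The next bound has no restriction on magnitudes, and it applies to every sign matrix of small spectral norm.

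**Theorem 6.** *Let $H\in\{\pm1\}^{m\times n}$ and $\rho=\sqrt{mn}/\|H\|$. For $1\le d\le\rho/2$,*
$$\widetilde{\mathcal R}_H(d)\ge\frac{mn}{6400}\min\Big\{1,\ \frac{\ln(\rho/d)}d\Big\}.$$

*Proof.* Let the sign matrix $S$ have dimension at most $d$ and differ from $H$ in $s$ entries. Put $r=\lfloor\rho^2/(4d)\rfloor\ge d$ and $L=L(r,d)$. By Corollary 1 and the triangle inequality,
$$\sqrt{mnL/d}\le\|S\|_{(r)}\le\sqrt r\,\|H\|+\|S-H\|_{\rm F}\le\tfrac12\sqrt{mn/d}+2\sqrt s.$$
Since $L\ge1$, we obtain $s\ge mnL/(16d)$.

It remains to check that $L\ge\frac1{400}\min\{d,\ln(\rho/d)\}$. If $\rho/d\ge8$, this follows from $r/d\ge\rho^2/(8d^2)\ge\rho/d$. Otherwise it follows from $L\ge1$. □

A Hadamard matrix of order $N$ has $\rho=\sqrt N$, which gives the following.

**Corollary 4.** *For every Hadamard matrix $H$ of order $N$ and $\ln N\le d\le\sqrt N/2$,*
$$\widetilde{\mathcal R}_H(d)\ge\frac{N^2}{12800\,d}\ln\frac N{d^2}.$$

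For $\ln N\le d\le N^{1/2-\varepsilon}$ with fixed $\varepsilon>0$, the gain over $N^2/d$ is a factor of order $\log N$. In this range the bound has the same order as the classical bound $\Omega\big(\frac{N^2}d\log\frac Nd\big)$ on the ordinary rigidity of matrices all of whose minors are nonzero [16], although here sign-preserving changes are free.

## 6 Limits of the Method

Say that a sign matrix $S$ has *property $\mathrm F(d)$* if, for all probability vectors $p,q$, some matrix $B$ of any rank satisfies (5). The logarithmic factor in Theorems 4 and 6 was derived from this property alone. We show that the property cannot give a larger factor.

**Theorem 7.** *Let $b\ge4$ and $N\ge8b$ be integers, and let $t=\lceil40\ln(N/b)\rceil$. Every $N\times N$ sign matrix can be given property $\mathrm F(1024b)$ by changing at most $2tN^2/b$ entries.*

*Proof.* We use the usual probabilistic construction of dispersers. Choose independent uniformly random maps $f_1,\dots,f_t,g_1,\dots,g_t$ from $\{1,\dots,N\}$ to $\{1,\dots,b\}$. Call a map *bad* for a set of size $8b$ if it takes fewer than $3b/4$ values on that set. This has probability at most $2^b(3/4)^{8b}\le0.21^b$.

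The probability that more than $t/4$ of the $f_s$ are bad for some set of size $8b$ is at most
$$(N/b)^{8b}\,2^t\,0.21^{bt/4}\le(N/b)^{8b}\,0.42^{bt/4}\le(N/b)^{-b/2}<1/8.$$
The same holds for the $g_s$.

Let $B^{(s)}_{ij}=\mathbf 1[f_s(i)=g_s(j)]$. By Markov's inequality, with probability at least $1/2$ the supports of these $t$ matrices cover at most $2tN^2/b$ entries. Fix maps for which this holds and neither failure above occurs. Set the covered entries to $+1$, and call the resulting matrix $S$. Each $B^{(s)}$ satisfies $S\circ B^{(s)}\ge0$ and $\gamma_2(B^{(s)})\le1$.

Let $p,q$ be probability vectors. Since $B$ may be scaled down, it suffices to satisfy (5) with $\operatorname{av}_{p,q}(B^2)\ge1/(1024b)$. Call a row or column *heavy* if its weight exceeds $1/(16b)$. There are fewer than $16b$ heavy rows. If their total weight is at least $1/2$, let $B=S/\sqrt{16b}$ on them and $B=0$ elsewhere. Then $\gamma_2(B)\le1$ and $\operatorname{av}_{p,q}(B^2)\ge1/(32b)$. Heavy columns are treated in the same way.

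Otherwise $p\ge p'/2$ and $q\ge q'/2$ for probability vectors $p',q'$ with entries at most $1/(8b)$. Such vectors are mixtures of uniform distributions on sets of size $8b$. For any two such sets $X$ and $Y$, at least half of the indices $s$ satisfy $|f_s(X)\cap g_s(Y)|\ge b/2$. For these $s$, the matrix $B^{(s)}$ has at least $b/2$ ones in $X\times Y$. Hence
$$\frac1t\sum_s\operatorname{av}_{p,q}\big((B^{(s)})^2\big)\ge\frac14\cdot\frac12\cdot\frac{b/2}{(8b)^2}=\frac1{1024b},$$
and one of the $B^{(s)}$ is as required. □

Let $d=1024b$ and $r\ge d^2$, and apply Theorem 7 to a Walsh–Hadamard matrix of order $N\in[rd,2rd)$. The resulting matrix $S$ has property $\mathrm F(d)$ and satisfies $\|S\|_{(r)}\le\sqrt{rN}+2N\sqrt{2t/b}$. Together with $\|S\|_{(r)}\le N$, this gives
$$d\sum_{k\le r}\sigma_k^2(S)=O\big(L(r,d)\,N^2\big).$$
So for $r\ge d^2$, the factor $L(r,d)$ has the optimal order among matrices with property $\mathrm F(d)$. This does not show that it is optimal among matrices of dimension $d$.

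## 7 Open Problems

We do not know the best possible factor $L(r,d)$ for matrices of dimension $d$. In particular, do $2^{\operatorname{polylog}d}$ singular values always carry a constant fraction of $\sum_k\sigma_k^2$ for such sign matrices? By Section 6, a proof would have to use more about arrangements than (5).

Theorem 5 treats spectra with two levels. It would be useful to know, up to constant factors, the smallest dimension compatible with an arbitrary prescribed spectrum.

Finally, Theorem 4 gives nothing beyond Forster's bound $\sqrt N$ for an unperturbed Hadamard matrix. Can the constant in that bound be improved?
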